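# Higher-Order Residual Moments and Honest Inference for Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The higher-order scores of Huang, Leung, Yan and Wu (2021) are built from the moments of the treatment residual, which their theory treats as constants. We determine what these moments can deliver when they are known exactly. We assume bounded outcomes, overlap and non-atomic covariates, and give the analyst the treated share and the residual moments up to order $r$. Unless the distribution of the propensity score is purely singular, no estimator gains higher-order robustness, even when $r=\infty$. The moments do permit confidence intervals that are valid however wrong the fitted propensity score is, and short when it is right. For finite $r\ge2$ and a propensity distribution with full support and no endpoint atoms, the optimal length has order $N^{-1/4}$, and we find its exact constant. For $r=\infty$ we find the optimal length up to constants for every propensity distribution, and every exponent between $1/4$ and $1/2$ occurs. For propensity scores uniform on $[\eta,1-\eta]$, the exact constant has order $1+r^{-2}\eta^{-1/2}$, so higher-order moments can remove the cost of weak overlap from it.

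## 1. Introduction

Estimating a treatment effect from observational data requires a fit of the outcome regression, of the propensity score, or of both. Double machine learning (DML) combines the two fits so that its bias is bounded by the product of their errors (Chernozhukov et al., 2018). Its confidence interval is valid when this product is small, which the analyst has to assume.

Information about the treatment residual can weaken this requirement. In the partially linear model, Mackey et al. (2018) and Jin et al. (2025) use residual moments to obtain errors of higher order. Huang et al. (2021) pursue the same goal for a discrete treatment and a fully non-linear outcome. They replace the inverse propensity score by a polynomial in the residual $\nu$, with coefficients computed from $\mathbb E[\nu^2],\dots,\mathbb E[\nu^r]$. They do not count these moments among the nuisance parameters.

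Their orthogonality proof assumes that $\nu$ is independent of the covariates. For a treatment indicator under overlap, this forces the propensity score to be constant. The marginal moments of $\nu$, however, remain meaningful under arbitrary confounding. We therefore ask what the best possible procedure could do with their true values, and what it gains as $r$ grows.

Section 2 gives the background and the model. Section 3 defines the criteria. Section 4 states the main results, and Section 5 evaluates them in examples. All proofs are in the appendix.

### 1.1. Contributions

Under the model of Section 2.3, we make four contributions.

1. For finite $r\ge2$ and a propensity distribution without endpoint atoms, the optimal honest length at a correct fit has order $N^{-1/2}$ if the propensity score takes at most $r/2$ values, and $N^{-1/4}$ otherwise. Under full support we obtain the exact constant.
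2. For $r=\infty$ we give a finite-sample formula for the optimal length, valid up to constants for every propensity distribution. It characterizes the distributions that give the rates $N^{-1/2}$ and $N^{-1/4}$.
3. Our intervals adapt to the unknown error $\delta$ of the fitted propensity score, at an additional cost linear in $\delta$. If the propensity distribution is not purely singular, no interval and no point estimator has a higher-order dependence on $\delta$.
4. For propensity scores uniform on $[\eta,1-\eta]$, order $r\gtrsim\eta^{-1/4}$ is necessary and sufficient to keep the exact constant bounded as $\eta\to0$.

## 2. Background

### 2.1. Notational Conventions

We observe $N$ independent copies of $(Y,D,Z)$, with outcome $Y\in[-1,1]$, discrete treatment $D$ and covariates $Z\in\mathbb R^p$. Fix a treatment level $d^i$ and write
$$T=1_{\{D=d^i\}},\quad \pi(Z)=\mathbb E[T\mid Z],\quad \nu=T-\pi(Z),\quad g(Z)=\mathbb E[Y\mid T=1,Z].$$
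The target is $\theta=\mathbb E[g(Z)]$, which is the quantity $\theta^i$ of Huang et al. (2021).

The sample average is $\mathbb P_N$, and $\mathrm{sd}$ denotes a standard deviation. We fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The relations $\lesssim$ and $\asymp$ hold up to positive constants.

### 2.2. Related Works

Robins & Ritov (1997) describe two extremes for continuous covariates. A known propensity function permits root-$N$ inference with no outcome model. With an unknown one, uniformly consistent estimation is impossible without further structure. We study an intermediate case, in which the analyst knows something about the distribution of the propensity score but not which unit has which value.

In the structure-agnostic framework of Balakrishnan et al. (2023), Jin & Syrgkanis (2024) prove that the DML rate is optimal for treatment effects. Jin et al. (2025) prove its optimality in the partially linear model with binary treatment. These results take bounds on the nuisance errors as given. Theorem 3(b) extends the product lower bound to any prescribed propensity distribution that is not purely singular. Theorems 1 and 2 concern inference with no bound on the propensity error. Liu et al. (2020) detect, and Escanciano & Terschuur (2026) correct, the part of the DML bias that lies in a chosen function space. Without further assumptions, neither method bounds the remaining part.

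The closest idea comes from confidence balls in regression. There a known noise variance allows one to estimate a fit's loss, which leads to radii of order $N^{-1/4}$ (Li, 1989; Baraud, 2004; see also Robins & van der Vaart, 2006). Our upper bound for $r=2$ adapts this idea, and identity (2) below is the Bregman representation of proper scoring rules (Savage, 1971). Optimizing expected length at a point follows Pratt (1961), Cai & Low (2004) and Armstrong & Kolesár (2018). Our formula for $r=\infty$ is a penalized quantization error (Graf & Luschgy, 2000). Its lower bound concerns an approximate version of the martingale transport problem of Hobson & Neuberger (2012). To our knowledge, the optimal lengths in Theorems 1 and 2 are new.

### 2.3. Model Setup

Fix $\eta\in(0,1/2)$, the interval $I=[\eta,1-\eta]$, a probability measure $\mu$ on $I$, and $\rho\in(0,1]$. We are given measurable fits $\hat\pi:\mathbb R^p\to I$ and $\hat g:\mathbb R^p\to[\rho-1,1-\rho]$, trained on separate data.

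For $1\le r\le\infty$, let $\mathcal P_r$ consist of all laws such that $\pi(Z)\in I$ and $|g(Z)-\hat g(Z)|\le\rho$ almost surely, and
$$\mathbb E[\pi(Z)^q]=\int x^q\,d\mu(x)\qquad\text{for all integers }1\le q\le r. \tag{1}$$
The choice $\hat g=0$, $\rho=1$ places no restriction on $g$. The covariate law is unknown, and nothing is assumed about the accuracy of $\hat\pi$.

Condition (1) is equivalent to knowing $\mathbb E[T]$ and $\mathbb E[\nu^q]$ for $2\le q\le r$. Indeed,
$$\mathbb E[\nu^q\mid Z]=\pi(1-\pi)^q+(1-\pi)(-\pi)^q$$
is a polynomial in $\pi$ of degree $q$, with leading coefficient $(-1)^{q-1}(q-1)$. For $r=\infty$, condition (1) says that $\pi(Z)\sim\mu$.

This is external information. For example, $2\mathbb E[\nu^2]$ is the probability that two independent draws of $T$ for the same unit disagree. Moments computed from the fitted residuals $T-\hat\pi(Z)$, as in the algorithm of Huang et al. (2021), are not a substitute.

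Throughout, we assume that some **non-atomic** law $Q$ on $\mathbb R^p$ gives $\hat\pi(Z)$ the distribution $\mu$. In other words, the fit could be correct for a continuous covariate distribution.

## 3. Honesty Condition and Optimal Length

**Definition 1 (Honesty Condition).** An interval $\mathrm{CI}$ is *$r$-honest* if $P^N(\theta(P)\in\mathrm{CI})\ge1-\alpha$ for every $P\in\mathcal P_r$.

We measure how short such an interval can be when the fit happens to be correct.

**Definition 2 (Optimal Length).** Let $\mathcal P^\circ=\{P\in\mathcal P_\infty:\pi(Z)=\hat\pi(Z)\text{ a.s.}\}$ and
$$\mathcal L_{N,r}=\inf_{\mathrm{CI}\ r\text{-honest}}\ \sup_{P\in\mathcal P^\circ}\mathbb E_P|\mathrm{CI}|.$$

The interval may be tuned to $\mu$, but its coverage may rely on only $r$ moments.

We now explain how moments can verify a fit. Write $X=\hat\pi(Z)$ and $\Pi=\pi(Z)$. For differentiable $F$, define
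$$\phi_F(x,y)=F(x)+F'(x)(y-x),\qquad B_F(y,x)=F(y)-\phi_F(x,y).$$
Whenever (1) implies $\mathbb E F(\Pi)=\int F\,d\mu$, we have
$$\int F\,d\mu-\mathbb E\,\phi_F(X,T)=\mathbb E\,B_F(\Pi,X). \tag{2}$$
The left side is estimable. For convex $F$, the right side is a nonnegative measure of the error of $\hat\pi$. We use it to control the bias of the DML estimator
$$\hat\theta=\mathbb P_N\big[\hat g(Z)+T(Y-\hat g(Z))/X\big],$$
whose summands are bounded by $3/\eta$ and which satisfies
$$|\mathbb E\hat\theta-\theta|=\big|\mathbb E[(g-\hat g)(\Pi/X-1)]\big|\le\rho\,\mathbb E\big[|\Pi-X|/X\big]. \tag{3}$$

## 4. Theoretical Results

We begin with finitely many moments. Define
$$\sigma_F^2=\mathrm{Var}_\mu(F)+\int F'(x)^2x(1-x)\,d\mu,\qquad H_F=\int\frac{d\mu(x)}{x^2F''(x)},$$
$$\kappa_r=\inf\Big\{\sqrt{2\sigma_FH_F}:\ F\text{ a polynomial of degree at most }r,\ F''>0\text{ on }I\Big\}.$$
For a standard normal $G$, let
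$$c_\alpha=\mathbb E\sqrt{(z_\alpha+G)_+}=\int_0^\infty\Phi(z_\alpha-u^2)\,du.$$

**Theorem 1.** *Let $2\le r<\infty$, and suppose that $\mu$ gives no mass to the endpoints of $I$. Let $N\to\infty$ with everything else fixed.*

*(a) If $\mu$ has at most $r/2$ support points, then $\mathcal L_{N,r}\asymp N^{-1/2}$. Otherwise $\mathcal L_{N,r}\asymp N^{-1/4}$.*

*(b) If the support of $\mu$ is $I$, then*
$$\lim_{N\to\infty}N^{1/4}\mathcal L_{N,r}=2\rho\,c_\alpha\,\kappa_r .$$

Algorithm 1 comes arbitrarily close to this constant for suitable inputs. With $F(x)=x^2-x$, its statistic $\hat\beta$ is the Brier score $\mathbb P_N(T-X)^2$ minus $\mathbb E[\nu^2]$.

> **Algorithm 1.** An interval that is $r$-honest for all large $N$.
>
> 1. **Input:** the data, the moments (1), a tolerance $\epsilon>0$, and a polynomial $F$ of degree at most $r$ with $F''>0$ on $I$.
> 2. Compute $\hat\beta=\int F\,d\mu-\mathbb P_N\phi_F(X,T)$ and the sample standard deviation $\hat\sigma$ of $\phi_F(X,T)$.
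> 3. Compute $\hat H=\mathbb P_N[1/(X^2F''(X))]$ and $\hat\beta^+=\big(\hat\beta+(z_\alpha+\epsilon)(\hat\sigma+\epsilon)N^{-1/2}\big)_+$.
> 4. **Return:** $\hat\theta\pm\big\{\rho\,[2\hat\beta^+(\hat H+\epsilon)]^{1/2}+\rho\,C_F\hat\beta^++N^{-1/3}\big\}$, with $C_F$ from (8) below.

When all moments are known, the answer depends on the geometry of $\mu$. For a finite nonempty set $A\subset I$, let $n_A(x)=\#\{a\in A:a\le x\}$. Thus $n_A$ is the stratum index when the propensity score is cut at the points of $A$. With $\Pi\sim\mu$, define
$$\Lambda_\mu(t)=\inf_A\Big\{\mathbb E\,\mathrm{dist}(\Pi,A)+t\big[1+\mathrm{sd}\big(n_A(\Pi)\big)\big]\Big\}. \tag{4}$$

**Theorem 2.** *For every probability measure $\mu$ on $I$ and every $N\ge1$,*
$$\mathcal L_{N,\infty}\asymp\Lambda_\mu(N^{-1/2}),$$
*with constants depending only on $\alpha$, $\eta$ and $\rho$.*

The first term in (4) is the variation in the propensity score that the cut points leave unresolved. The second is the statistical cost of verifying that the fit puts units in the right strata.

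Finally, we allow an imperfect fit. Put $\delta(P)=\|\pi-\hat\pi\|_{L^2(P)}$.

**Theorem 3.** *(a) The interval of Algorithm 1 satisfies $\mathbb E_P|\mathrm{CI}|\lesssim N^{-1/4}+\delta(P)$ uniformly over $\mathcal P_r$. For every $N$ there is also an $\infty$-honest interval with*
$$\mathbb E_P|\mathrm{CI}|\le C_{\alpha,\eta}\big\{\Lambda_\mu(N^{-1/2})+\delta(P)\big\}\qquad\text{for all }P\in\mathcal P_\infty .$$

*(b) Suppose that $\mu$ has a nonzero absolutely continuous part. For $0<\delta\le1$, let $\mathcal P^\delta$ be the set of $P\in\mathcal P_\infty$ with $|\pi-\hat\pi|\le\delta$ almost surely. There is $c>0$, depending only on $\mu$, such that for every $N$, every estimator $\tilde\theta$ and every $\infty$-honest interval,*
$$\sup_{P\in\mathcal P^\delta}\mathbb E_P|\tilde\theta-\theta|\ge c\rho\delta,\qquad \sup_{P\in\mathcal P^\delta}\mathbb E_P|\mathrm{CI}|\ge c\rho\delta .$$

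For such $\mu$, part (b) rules out a uniform error bound $O(N^{-1/2}+\rho\delta^k)$ with $k>1$, whatever use is made of the residual moments. Every law used in our lower bounds has treated-outcome noise independent of $Z$. Imposing this assumption of Huang et al. (2021) therefore changes none of the three theorems.

## 5. Examples

### 5.1. Varying the Propensity Distribution

**Corollary 4.** *Let $N\to\infty$ with $\mu$ fixed.*

*(a) Let $J$ be the number of support points of $\mu$ strictly between two independent draws from $\mu$. Then $\mathcal L_{N,\infty}\asymp N^{-1/2}$ if and only if $\mathbb E J^2<\infty$.*

*(b) If $\mu$ has a nonzero absolutely continuous part, then $\mathcal L_{N,\infty}\asymp N^{-1/4}$. Otherwise $\mathcal L_{N,\infty}=o(N^{-1/4})$.*

*(c) Let $0<s\le1$. If $\mu([x-h,x+h])\asymp h^s$ uniformly over $x\in\operatorname{supp}\mu$ and $0<h\le1$, then $\mathcal L_{N,\infty}\asymp N^{-1/(2+2s)}$.*

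Cantor measures satisfy (c) for every $s\in(0,1)$. For them, each finite order $r\ge2$ gives $N^{-1/4}$, while the full moment sequence gives a polynomially faster rate.

### 5.2. Varying the Overlap

Huang et al. (2021) are especially concerned with propensity scores near zero. In this regime, higher-order moments improve the constant by an unbounded factor.

**Corollary 5.** *Let $\mu$ be uniform on $[\eta,1-\eta]$ with $\eta\le1/4$. For all finite $r\ge2$, with absolute constants,*
$$\kappa_r\asymp1+\frac1{r^2\sqrt\eta}.$$

The constant grows like $\eta^{-1/2}$ at $r=2$, and it stays bounded exactly when $r\gtrsim\eta^{-1/4}$. This is a statement about the limit in Theorem 1(b), so $N$ tends to infinity first.

## 6. Conclusion

In our model, known residual moments cannot raise the order of robustness to a black-box propensity fit, unless the propensity distribution is purely singular. They can instead verify the fit. We have determined the resulting optimal interval length: its exact constant for finitely many moments under the conditions of Theorem 1(b), and its order for every distribution when all moments are known. We have not determined the exact constant for $r=\infty$, or the optimal length when the moments are known only approximately.

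## References

Armstrong, T. B. and Kolesár, M. Optimal inference in a class of regression models. *Econometrica*, 2018.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

Baraud, Y. Confidence balls in Gaussian regression. *Annals of Statistics*, 2004.

Cai, T. T. and Low, M. G. An adaptation theory for nonparametric confidence intervals. *Annals of Statistics*, 2004.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

Escanciano, J. C. and Terschuur, J. R. The statistical cost of second-order orthogonality. arXiv:2611.25702, 2026.

Fan, K. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.

Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

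Hobson, D. and Neuberger, A. Robust bounds for forward start options. *Mathematical Finance*, 2012.

Huang, Y., Leung, C. H., Yan, X., and Wu, Q. Higher-order orthogonal causal learning for treatment effect. arXiv:2103.11869, 2021.

Jin, J., Mackey, L., and Syrgkanis, V. It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275, 2025.

Jin, J. and Syrgkanis, V. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264, 2024.

Li, K.-C. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 1989.

Liu, L., Mukherjee, R., and Robins, J. M. On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science*, 2020.

Mackey, L., Syrgkanis, V., and Zadik, I. Orthogonal machine learning: Power and limitations. *ICML*, 2018.

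Pratt, J. W. Length of confidence intervals. *Journal of the American Statistical Association*, 1961.

Robins, J. M. and Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

Robins, J. and van der Vaart, A. Adaptive nonparametric confidence sets. *Annals of Statistics*, 2006.

Savage, L. J. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 1971.

# Appendix

## 7. Auxiliary Lemmas

We use the following case of the minimax theorem of Fan (1953). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $f:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous and affine in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

We also use Pratt's identity and a consequence of the Cauchy–Schwarz inequality:
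$$\mathbb E_{P_0}|\mathrm{CI}|=\int P_0^N(\vartheta\in\mathrm{CI})\,d\vartheta,\qquad P_0^N(E)\ge P^N(E)^2\exp\{-N\chi^2(P\|P_0)\}. \tag{5}$$

In all constructions, units with $T=0$ receive one fixed treatment level and have outcome zero. The reference law $P_0\in\mathcal P^\circ$ is
$$Z\sim Q,\qquad T\mid Z\sim\mathrm{Bernoulli}(\hat\pi(Z)),\qquad Y=T(\hat g(Z)+\rho\varepsilon),$$
where $\varepsilon$ is an independent fair sign. Its target is $\theta_0=\int\hat g\,dQ$.

Call a random triple $(X,\Pi,S)\in I\times I\times\{\pm1\}$ *$r$-admissible* if:

- $X$ has a density $f$ with respect to $\mu$;
- $\Pi$ has the moments of $\mu$ up to order $r$;
- $\mathbb E[\Pi S\mid X]=0$.

Write $\bar\pi(X)=\mathbb E[\Pi\mid X]$. Define $\bar P$ in the same way as $P_0$, but with covariate law $\bar Q=(f\circ\hat\pi)\,Q$ and propensity score $\bar\pi\circ\hat\pi$. Put $\bar\theta=\int\hat g\,d\bar Q$. At $x=\hat\pi(Z)$,
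$$\frac{d\bar P}{dP_0}=f(x)\Big[1+(\bar\pi(x)-x)\frac{T-x}{x(1-x)}\Big]. \tag{6}$$

**Lemma 6.** *Let $(X,\Pi,S)$ be $r$-admissible and let $|\vartheta-\bar\theta|\le\rho|\mathbb ES|$. Then $\bar P^N$ is a total variation limit of mixtures of laws $P^N$ with $P\in\mathcal P_r$ and $\theta(P)=\vartheta$. In particular, every $r$-honest interval has $\bar P^N(\vartheta\in\mathrm{CI})\ge1-\alpha$.*

*If $X$ and $\Pi$ almost surely lie in the same piece of a finite partition of $I$ into intervals, the same can be arranged for $\hat\pi(Z)$ and $\pi(Z)$ under each $P$.*

**Proof.** Multiplying $S$ by an independent biased sign preserves admissibility and $\bar P$. We may therefore assume $\vartheta=\bar\theta+\rho\mathbb ES$. Draw $Z\sim\bar Q$, and draw $(\Pi,S)$ from its conditional law given $X=\hat\pi(Z)$.

Partition $\mathbb R^p$ into dyadic cubes of side $2^{-m}$. For the last assertion, also intersect the cubes with the preimages of the given intervals under $\hat\pi$. For each cell $\Delta$ of positive mass, choose two measurable maps:

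- $U_\Delta$ sends $\bar Q(\cdot\mid\Delta)$ to the uniform law on $[0,1)$. It exists because $\bar Q$ is non-atomic.
- $G_\Delta$ sends the uniform law to the law of $(\Pi,S)$ given $Z\in\Delta$.

With independent uniform variables $V_\Delta$, set
$$(\pi(z),\varsigma(z))=G_\Delta\big(U_\Delta(z)+V_\Delta \bmod 1\big),\qquad z\in\Delta.$$
Let $P_V$ have covariate law $\bar Q$, propensity score $\pi$ and outcome $Y=T(\hat g(Z)+\rho\varsigma(Z))$. For every $V$, the pair $(\pi(Z),\varsigma(Z))$ has exactly the law of $(\Pi,S)$. Hence $P_V\in\mathcal P_r$ and $\theta(P_V)=\vartheta$.

Two of the $N$ units share a cell with probability at most $N^2\sum_\Delta\bar Q(\Delta)^2$, which tends to zero as $m\to\infty$. Given covariates in distinct cells, the units are independent under the mixture over $V$. A unit in $\Delta$ is treated and has sign $\pm1$ with probability
$$\mathbb E[\Pi(1\pm S)/2\mid Z\in\Delta]=\tfrac12\mathbb E[\Pi\mid Z\in\Delta].$$
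By martingale convergence, the right side tends to $\frac12\bar\pi(\hat\pi(Z))$ in $L^1(\bar Q)$. The mixtures therefore converge to $\bar P^N$. ∎

**Lemma 7.** *For any pair $(X,\Pi)\in I^2$ there is a random sign $S$ with $\mathbb E[\Pi S\mid X]=0$ and $\mathbb ES\ge\frac12\mathbb E|\Pi-\bar\pi(X)|$.*

**Proof.** Let $u=\operatorname{sgn}(\bar\pi(X)-\Pi)$ and $v=\mathbb E[\Pi u\mid X]/\bar\pi(X)\in[-1,1]$. Draw $S$ with conditional mean $(u-v)/2$ given $(X,\Pi)$. Then $\mathbb E[\Pi S\mid X]=0$, and
$$2\mathbb ES=\mathbb E[u(1-\Pi/\bar\pi(X))]\ge\mathbb E|\Pi-\bar\pi(X)|.\qquad∎$$

The next lemma rearranges the propensity scores substantially while keeping the fit nearly calibrated.

**Lemma 8.** *If $\Lambda=\Lambda_\mu(t)\ge12t>0$, there are $X,\Pi\sim\mu$ with $\|\bar\pi(X)-X\|_2\le t$ and $\mathbb E|\Pi-X|\ge\Lambda/5$.*

**Proof.** For a coupling $\gamma$ of $\mu$ with itself, put $a_\gamma=\mathbb E|\Pi-X|$ and $b_\gamma(x)=\bar\pi(x)-x$. Both are affine in $\gamma$. Let $\lambda=\Lambda/(4t)$. We claim that
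$$\sup_\gamma\{a_\gamma+\langle h,b_\gamma\rangle\}\ge\Lambda/4\qquad\text{whenever }\|h\|_{L^2(\mu)}\le\lambda. \tag{7}$$

Since $\|b_\gamma\|_2\le1$, truncation reduces the claim to bounded $h$. Let $K$ be the integer nearest to $h(X)$. Construct $\Pi\sim\mu$ so that $(K,\Pi)$ has the increasing quantile coupling and $\Pi$ is independent of $X$ given $K$. The rearrangement inequality gives $\mathbb E[K\Pi]\ge\mathbb E[KX]$. As $|h(X)-K|\le1/2$,
$$a_\gamma+\langle h,b_\gamma\rangle=\mathbb E|\Pi-X|+\mathbb E[h(X)(\Pi-X)]\ge\tfrac12\mathbb E|\Pi-X|.$$
Let $m_k$ be a median of $\Pi$ given $K=k$, and let $A$ be the finite set of these medians. Conditional independence gives
$$\mathbb E|\Pi-X|\ge\mathbb E|\Pi-m_K|\ge\mathbb E\,\mathrm{dist}(\Pi,A).$$

Take an independent copy $(K',\Pi')$. Because the coupling is increasing, $\Pi<m_k<\Pi'$ implies $K\le k\le K'$ almost surely. Therefore $|n_A(\Pi)-n_A(\Pi')|\le|K-K'|+2$, and
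$$\mathrm{sd}(n_A(\Pi))\le\mathrm{sd}(K)+\sqrt2\le\lambda+2.$$
By (4), $\mathbb E\,\mathrm{dist}(\Pi,A)\ge\Lambda-t(\lambda+3)\ge\Lambda/2$. This proves (7).

The ball $\{\|h\|_2\le\lambda\}$ is weakly compact. The minimax theorem turns (7) into $\sup_\gamma\{a_\gamma-\lambda\|b_\gamma\|_2\}\ge\Lambda/4$. Choose $\gamma$ with $a_\gamma\ge\Lambda/5+\lambda\|b_\gamma\|_2$. If $\|b_\gamma\|_2\le t$, we are done. Otherwise mix $\gamma$, with weight $t/\|b_\gamma\|_2$, and the coupling $\Pi=X$. The mixture has $\|b\|_2=t$ and $a\ge\lambda t=\Lambda/4$. ∎

**Lemma 9.** *Suppose that $\mu$ dominates a nonzero measure $\mu_1\le\mu$ with $\mu_1([x-h,x+h])\le Bh^s$ for all $x$ and $h>0$, where $s>0$. Then, for $\Pi\sim\mu$ and uniformly in $A$,*
$$\mathbb E\,\mathrm{dist}(\Pi,A)\gtrsim\big[1+\mathrm{sd}(n_A(\Pi))\big]^{-1/s}.$$

**Proof.** Let $w=\mu_1(I)$ and $v=\mathrm{sd}(n_A(\Pi))$. By Chebyshev's inequality, outside a set of $\mu$-measure at most $w/2$, the function $n_A$ takes at most $1+2v\sqrt{2/w}$ values. Each value leaves at most two candidates for the nearest point of $A$, so there are $k\lesssim1+v$ candidates in all. Choose $h$ with $kBh^s=w/4$. Then $\mathrm{dist}(\cdot,A)>h$ on a set of $\mu_1$-measure at least $w/4$. ∎

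## 8. Proofs

### Proof of Theorem 1

**Upper bound.** Fix $F$ and $\epsilon$ as in Algorithm 1. Taylor's theorem gives $B_F(y,x)=\frac12F''(\zeta)(y-x)^2$ for some $\zeta$ between $x$ and $y$. Thus $B_F(y,x)\asymp(y-x)^2$ on $I^2$. Since $(F'')^{-1/2}$ is Lipschitz on $I$, there is $C_F<\infty$ such that
$$\frac{|y-x|}{x}\le\sqrt{\frac{2B_F(y,x)}{x^2F''(x)}}+C_FB_F(y,x),\qquad x,y\in I. \tag{8}$$
For $P\in\mathcal P_r$, put
$$\beta=\mathbb EB_F(\Pi,X),\qquad H=\mathbb E[1/(X^2F''(X))],\qquad\sigma=\mathrm{sd}(\phi_F(X,T)).$$
By (3), (8) and Cauchy–Schwarz, the bias of $\hat\theta$ is at most $\rho(\sqrt{2\beta H}+C_F\beta)$. By (2), $\mathbb E\hat\beta=\beta$.

All summands are uniformly bounded. Hence the events $|\hat\theta-\mathbb E\hat\theta|\le N^{-1/3}$, $H\le\hat H+\epsilon$ and $\sigma\le\hat\sigma+\epsilon$ have probability tending to one, uniformly in $P$. If $\sigma^2\le\epsilon^4\alpha/2$, Chebyshev's inequality gives $P^N(\beta>\hat\beta^+)\le\alpha/2$. Otherwise the Berry–Esseen theorem gives, uniformly,
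$$P^N(\beta>\hat\beta^+)\le1-\Phi(z_\alpha+\epsilon)+o(1).$$
Both limits are strictly below $\alpha$, so the interval is $r$-honest for large $N$.

On $\mathcal P^\circ$ the law of $(X,T)$ is fixed, with $\beta=0$, $H=H_F$ and $\sigma=\sigma_F$. The central limit theorem and the bounded second moment of $\sqrt N\hat\beta$ give
$$N^{1/4}\mathbb E|\mathrm{CI}|\to2\rho\sqrt{2(H_F+\epsilon)}\ \mathbb E\sqrt{\big(\sigma_FG+(z_\alpha+\epsilon)(\sigma_F+\epsilon)\big)_+}.$$
Letting $\epsilon\downarrow0$ and optimizing over $F$ yields $\limsup N^{1/4}\mathcal L_{N,r}\le2\rho c_\alpha\kappa_r$.

**At most $r/2$ support points.** If these points are $x_j$, then (1) forces $\mathbb E\prod_j(\Pi-x_j)^2=0$. The remaining moment equations determine the masses. Hence $\mathcal P_r=\mathcal P_\infty$. Taking $A=\{x_j\}$ in (4) shows that $\Lambda_\mu(t)\asymp t$. Theorem 2, which is proved independently below, gives the rate $N^{-1/2}$.

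**Lower bound.** Now suppose that there are more than $r/2$ support points. Let $\mathcal F$ be the space of polynomials of degree at most $r$ with no constant term. If $\sigma_F=0$, then $F$ minus a constant has a double zero at every support point. So $\sigma_F$ is a norm on $\mathcal F$. Write $\|\cdot\|_*$ for the dual norm.

Let $\mathcal A$ be the cone of bounded measurable functions $a\ge0$ that vanish near the endpoints of $I$. Define
$$\ell_a(F)=\tfrac12\int aF''\,d\mu,\qquad V(a)=\int\frac{\sqrt{a(x)}}x\,d\mu,\qquad K=\sup\{V(a):a\in\mathcal A,\ \|\ell_a\|_*<1\}.$$
Then $K>0$. We first prove that
$$\liminf N^{1/4}\mathcal L_{N,r}\ge2\rho c_\alpha K. \tag{9}$$
Fix $a\in\mathcal A$ with $\|\ell_a\|_*<1$ and $V(a)>0$.

*Step 1: a score that offsets the spread $a$.* Consider the mean-zero, square-integrable functions of $(X,T)$ under $P_0$. Each has the form
$$\psi=c(X)+b(X)\frac{T-X}{X(1-X)},\qquad\int c\,d\mu=0.$$
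Let $\mathcal T$ be the subspace on which $b$ and $c$ are bounded and $b$ vanishes near the endpoints. It is dense because $\mu$ has no endpoint atoms. Define
$$(M\psi)(F)=\mathbb E_{P_0}[\psi\,\phi_F(X,T)]=\int(cF+bF')\,d\mu.$$
Since $\mathrm{sd}_{P_0}(\phi_F)=\sigma_F$, every $\ell\in\mathcal F^*$ equals $M\psi$ for some $\psi$ with $\|\psi\|_2=\|\ell\|_*$. As $\mathcal F^*$ is finite-dimensional, $M$ also maps $\mathcal T$ onto $\mathcal F^*$, and it has a linear right inverse $R:\mathcal F^*\to\mathcal T$. Approximate the representer of $-\ell_a$ within $\mathcal T$ and correct the error by $R$. This gives $\psi\in\mathcal T$ with $M\psi=-\ell_a$ and $\|\psi\|_2<1$.

*Step 2: exact moment matching.* For $y\in\mathcal F^*$, let $(b_y,c_y)$ be the components of $\psi+Ry$. For small $t>0$ and small $y$, draw $X\sim(1+tc_y)\mu$ and set
$$\Pi=X+tb_y(X)+\varepsilon\sqrt{t\,a(X)},$$
where $\varepsilon$ is an independent fair sign. Then $\Pi\in I$.

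The functional $F\mapsto t^{-1}(\mathbb EF(\Pi)-\int F\,d\mu)$ is a polynomial in $(t,y)$, because odd powers of $\sqrt t$ cancel. At $t=0$ it equals $M(\psi+Ry)+\ell_a=y$. The implicit function theorem provides $y=y(t)=O(t)$ at which it vanishes. With this choice, $\Pi$ has exactly the first $r$ moments of $\mu$.

Put $w=\sqrt{t\,a(X)}/\bar\pi(X)$, so that $\Pi=\bar\pi(X)(1+w\varepsilon)$. Draw a sign $S$ with conditional mean $(w-\varepsilon)/(1+w)$ given $(X,\varepsilon)$. Then $\mathbb E[\Pi S\mid X]=0$, so the triple is $r$-admissible. Using (6), we have
$$\mathbb ES=\sqrt t\,V(a)+O(t),\qquad\bar\theta=\theta_0+O(t),\qquad\frac{d\bar P}{dP_0}=1+t\psi+O(t^2),$$
where the last remainder is uniform.

*Step 3: testing.* Take any sequence of $r$-honest intervals. Fix $u\in\mathbb R$ and $v>|u|$, and put
$$t=v^2N^{-1/2},\qquad\vartheta_N=\theta_0+\rho V(a)\,uN^{-1/4}.$$
For large $N$, Lemma 6 gives $\bar P^N(\vartheta_N\in\mathrm{CI})\ge1-\alpha$. Under $P_0^N$, the log-likelihood ratio converges in law to $\mathcal N(-\tau^2/2,\tau^2)$, where $\tau=v^2\|\psi\|_2\le v^2$. The Neyman–Pearson lemma gives
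$$\liminf P_0^N(\vartheta_N\in\mathrm{CI})\ge\Phi(z_\alpha-v^2).$$
Let $v\downarrow|u|$. By (5) and Fatou's lemma,
$$\liminf N^{1/4}\mathbb E_{P_0}|\mathrm{CI}|\ge\rho V(a)\int_{\mathbb R}\Phi(z_\alpha-u^2)\,du=2\rho c_\alpha V(a).$$
This proves (9), and with it part (a). Together with the upper bound, it also shows that $K<\infty$.

*Step 4: the constant.* Assume that the support of $\mu$ is $I$. By homogeneity, $V(a)\le K\|\ell_a\|_*^{1/2}$ on $\mathcal A$. The minimax theorem therefore gives
$$\frac{K^2}4\ge\sup_{a\in\mathcal A}\{V(a)-\|\ell_a\|_*\}=\min_{\sigma_F\le1}\ \sup_{a\in\mathcal A}\int\Big(\frac{\sqrt a}x-\frac{aF''}2\Big)d\mu.$$
The inner supremum is infinite unless $F''>0$ holds $\mu$-almost everywhere. In that case, pointwise maximization and monotone convergence show that it equals $H_F/2$.

The minimizer thus has $H_F\le K^2/2$ and $\sigma_F\le1$, and full support gives $F''\ge0$ on $I$. The polynomials $F+\epsilon x^2$ are allowed in the definition of $\kappa_r$. Letting $\epsilon\downarrow0$ gives $\kappa_r^2\le2\sigma_FH_F\le K^2$. With (9), this proves part (b). ∎

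### Proof of Theorem 2

Put $t=N^{-1/2}$ and $\Lambda=\Lambda_\mu(t)$. Note that $\Lambda\ge t$.

**Lower bound.** Give the sign $\varepsilon$ in $P_0$ a mean $\tau\in[-t,t]$. The resulting law lies in $\mathcal P_\infty$, has target $\theta_0+\rho\tau$, and has $\chi^2$-divergence at most $t^2$ from $P_0$. By (5), $\mathcal L_{N,\infty}\gtrsim t$. This suffices when $\Lambda<12t$.

Otherwise, take the pair from Lemma 8 and the sign from Lemma 7. This triple is $\infty$-admissible, with $f=1$ and $\bar\theta=\theta_0$. Moreover,
$$\mathbb ES\ge\tfrac12(\Lambda/5-t)\ge\Lambda/20,\qquad\chi^2(\bar P\|P_0)\le t^2/\eta^2,$$
where the second bound follows from (6). Lemma 6 and (5) give
$$\mathcal L_{N,\infty}\ge(\rho\Lambda/10)(1-\alpha)^2\exp(-\eta^{-2}).$$

**Upper bound.** We prove the stronger bound in Theorem 3(a). Choose $A$ at which the expression in (4) is at most $2\Lambda$. For $j\ge0$, let $h_j=2^j\Lambda$, and let $A_j$ be a maximal $h_j$-separated subset of $A$. Then
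$$\mathrm{dist}(\cdot,A_j)\le\mathrm{dist}(\cdot,A)+h_j.$$
Also $\mathrm{sd}(n_{A_j}(\Pi))\le\mathrm{sd}(n_A(\Pi))$, since every increment of $n_{A_j}$ is bounded by the corresponding increment of $n_A$.

Let $F_j'$ increase linearly by one between consecutive points of $A_j$, and be constant beyond the extreme points. Normalize so that $F_j(x_0)=F_j'(x_0)=0$ at a median $x_0$ of $\mu$. Then $F_j$ is convex and $F_j'$ is $h_j^{-1}$-Lipschitz. Write $B_j=B_{F_j}$.

*Step 1: the divergence controls the distance.* For $x,y\in I$,
$$|y-x|\le8\{B_j(y,x)+\mathrm{dist}(x,A_j)+\mathrm{dist}(y,A_j)\}. \tag{10}$$
To see this, put $l=|y-x|$. We may assume that both distances are below $l/8$. Then $F_j''\ge4/(5l)$ almost everywhere on the middle three quarters of the segment from $x$ to $y$. Since $B_j(y,x)$ is the integral of $|y-u|F_j''(u)$ over that segment, $B_j(y,x)\ge3l/10$.

Fix $P\in\mathcal P_\infty$ and define
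$$\beta_j=\mathbb E[B_j(\Pi,X)+\mathrm{dist}(X,A)],\qquad\hat\beta_j=\int F_j\,d\mu-\mathbb P_N\big[\phi_{F_j}(X,T)-\mathrm{dist}(X,A)\big].$$
By (2), $\mathbb E\hat\beta_j=\beta_j$. By (10),
$$\mathbb E|\Pi-X|\le8\beta_j+32h_j. \tag{11}$$

*Step 2: the variance.* Up to an additive constant, $F_j'$ is within one of $n_{A_j}$. Hence $\mathrm{sd}(F_j'(\Pi))\le2\Lambda/t$. Zero is a median of $F_j'(\Pi)$, and a median lies within one standard deviation of the mean. Thus $\|F_j'(\Pi)\|_2\le3\Lambda/t$.

Convexity and the Lipschitz bound give $B_j(y,x)\ge\frac12h_j|F_j'(y)-F_j'(x)|^2$. Therefore
$$\|F_j'(X)\|_2\le3\Lambda/t+\sqrt{2\beta_j/h_j}.$$
Convexity and the normalization also give $|F_j|\le|F_j'|$ on $I$, so $|\phi_{F_j}(X,T)|\le2|F_j'(X)|$. Using $t\le\Lambda=2^{-j}h_j$, we obtain
$$\mathrm{sd}(\hat\beta_j)\le t\big(2\|F_j'(X)\|_2+1\big)\le2^{-j}\big(7h_j+3\sqrt{\beta_jh_j}\big). \tag{12}$$

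*Step 3: the interval.* Let $\lambda=\sqrt{3/\alpha}$. By Chebyshev's inequality, outside an event of probability at most $\lambda^{-2}(1+\sum_j4^{-j})\le\alpha$, we have $|\hat\theta-\mathbb E\hat\theta|\le3\lambda t/\eta$ and
$$\beta_j\le\hat\beta_j+\lambda\big(7h_j+3\sqrt{\beta_jh_j}\big)\qquad\text{for all }j.$$
The last display implies $\beta_j\le2|\hat\beta_j|+23\lambda^2h_j$. By (3) and (11), the interval
$$\hat\theta\pm\eta^{-1}\Big\{3\lambda t+\rho\inf_{j\ge0}\big(16|\hat\beta_j|+216\lambda^2h_j\big)\Big\} \tag{13}$$
is $\infty$-honest.

To bound its length, take the least $j$ with $h_j\ge\delta(P)$. Then $h_j\le\Lambda+2\delta(P)$ and
$$\beta_j\le\frac{\delta(P)^2}{2h_j}+\delta(P)+2\Lambda\le4h_j.$$
By (12), $\mathbb E|\hat\beta_j|\le17h_j$. The expected length of (13) is thus at most $C_{\alpha,\eta}(\Lambda+\delta(P))$. ∎

### Proof of Theorem 3

(a) In Algorithm 1, $\hat H$ is bounded and
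$$\mathbb E\hat\beta^+\le\beta+O(N^{-1/2})\lesssim\delta(P)^2+N^{-1/2}.$$
Jensen's inequality gives the first claim. The interval (13) gives the second.

(b) Divide $I$ into $k=\lceil1/\delta\rceil$ intervals of equal length. Draw $X\sim\mu$, and draw $\Pi$ from $\mu$ conditioned on the interval that contains $X$. Then $\Pi\sim\mu$, and $\bar\pi$ takes at most $k$ values. Lemma 7, followed by Lemma 9 with $s=1$ and $A$ the set of these values, gives an $\infty$-admissible triple with $v=\mathbb ES\gtrsim\delta$.

By Lemma 6, $\bar P^N$ is a limit of mixtures over $\mathcal P^\delta$ with target $\theta_0+\rho v$. It is also such a limit with target $\theta_0-\rho v$. The two losses $|\tilde\theta-\theta_0\mp\rho v|$, each truncated at $2\rho v$, sum to at least $2\rho v$. Passing to the limit shows that the maximal risk is at least $\rho v$.

For an honest interval, Lemma 6 shows that $\mathrm{CI}\cap[\theta_0-\rho v,\theta_0+\rho v]$ has expected length at least $2(1-\alpha)\rho v\ge\rho v$ under $\bar P^N$. This length is a bounded statistic, so the same lower bound holds for the supremum over $\mathcal P^\delta$. ∎

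### Proof of Corollary 4

By Theorem 2, it suffices to evaluate $\Lambda_\mu(t)$ at $t=N^{-1/2}$. Let $\Pi,\Pi'$ be independent draws from $\mu$. We use $\mathrm{sd}(n_A(\Pi))\le|A|$ and
$$2\,\mathrm{Var}(n_A(\Pi))=\mathbb E(n_A(\Pi)-n_A(\Pi'))^2.$$

(a) For finite $A\subset\operatorname{supp}\mu$, we have $|n_A(\Pi)-n_A(\Pi')|\le J+1$. Such sets make $\mathbb E\,\mathrm{dist}(\Pi,A)$ arbitrarily small. So $\mathbb EJ^2<\infty$ implies $\Lambda_\mu(t)\asymp t$.

Conversely, suppose that $\Lambda_\mu(t)=O(t)$. Then there are sets $A_N$ with $\mathbb E\,\mathrm{dist}(\Pi,A_N)\to0$ and bounded $\mathrm{sd}(n_{A_N}(\Pi))$. Every support point $x$ has $\mathrm{dist}(x,A_N)\to0$. Hence $\liminf|n_{A_N}(\Pi)-n_{A_N}(\Pi')|\ge J$, and Fatou's lemma gives $\mathbb EJ^2<\infty$.

(b) Under the hypothesis of Lemma 9,
$$\Lambda_\mu(t)\gtrsim\inf_{v>0}(v^{-1/s}+tv)\asymp t^{1/(1+s)}. \tag{14}$$
A nonzero absolutely continuous part supplies this hypothesis with $s=1$. A grid of mesh $\sqrt t$ gives the matching upper bound.

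Now let $\mu$ be singular and fix $\epsilon>0$. Some finite union $E$ of intervals has length at most $\epsilon$ and $\mu(E)\ge1-\epsilon$. Let $A$ combine a grid of mesh $\sqrt{\epsilon t}$ on $E$ with a grid of mesh $\sqrt{t/\epsilon}$ on $I$. Then $|A|\le2\sqrt{\epsilon/t}+O(1)$ and $\mathbb E\,\mathrm{dist}(\Pi,A)\le2\sqrt{\epsilon t}$. Thus $\limsup\Lambda_\mu(t)/\sqrt t\le4\sqrt\epsilon$, and $\epsilon$ is arbitrary.

(c) The lower bound is (14). For the upper bound, a maximal $h$-separated subset of the support has $O(h^{-s})$ points. Take $h=t^{1/(1+s)}$. ∎

### Proof of Corollary 5

The density of $\mu$ lies in $[1,2]$. All constants in this proof are absolute.

**Lower bound.** Let $F$ be allowed in the definition of $\kappa_r$. Map $I$ affinely onto $[-1,1]$ and expand $F=\sum_{n\le r}f_nL_n$ in Legendre polynomials. The derivatives $L_n'$ are orthogonal for the weight $1-y^2$, with squared norms $2n(n+1)/(2n+1)\ge n$. Since $x(1-x)\ge(x-\eta)(1-\eta-x)$, we get $\sigma_F^2\gtrsim\sum nf_n^2$.

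Markov's polynomial inequality gives $\|L_n''\|_\infty\le n^4$. By Cauchy–Schwarz, $\sup_IF''\lesssim r^4\sigma_F$. As $\int x^{-2}d\mu\ge1/\eta$, it follows that
$$\sigma_FH_F\gtrsim\frac1{\eta r^4}.$$

Cauchy–Schwarz on $[0.4,0.6]$ also gives $H_F\gtrsim1/(F'(0.6)-F'(0.4))$. Since $F'$ is increasing, its square integrals over $[0.3,0.4]$ and $[0.6,0.7]$ show that $F'(0.6)-F'(0.4)\lesssim\sigma_F$. Hence $\sigma_FH_F\gtrsim1$.

**Upper bound.** For $x\in[0,1]$, put $\varphi=\arcsin\sqrt x$ and use the Jackson-type kernel
$$w_n(x)=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^6.$$
It is a nonnegative polynomial in $x$ of degree $3(n-1)$. It satisfies $w_n\le\min\{1,(n^2x)^{-3}\}$ on $[0,1]$ and $w_n\ge2^{-6}$ on $[0,n^{-2}]$.

Define $W_n$ by $W_n''=w_n$ and $W_n(1)=W_n'(1)=0$. Integration gives
$$|W_n'(x)|\lesssim n^{-2}\min\{1,(n^2x)^{-2}\},\qquad|W_n|\lesssim n^{-4},\qquad\sigma_{W_n}\lesssim n^{-4}.$$

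Let $m$ be the largest power of two with $3m-1\le r$, so that $m\asymp r$. Put
$$F=m^4W_m+\sum_{n=1,2,4,\dots,m}n^3W_n.$$
This polynomial has degree at most $r$, and $\sigma_F\lesssim1$ by the triangle inequality. Moreover, $F''\gtrsim m^4$ on $[0,m^{-2}]$ and $F''(x)\gtrsim x^{-3/2}$ on $[m^{-2},1]$. Therefore
$$H_F\lesssim m^{-4}\int_\eta^1x^{-2}\,dx+\int_0^1x^{-1/2}\,dx\lesssim\frac1{\eta r^4}+1.$$
The two bounds give $\kappa_r^2\asymp1+1/(\eta r^4)$. ∎
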